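# Nonstationarity Saves One Dimension: Rule Complexity of Gaussian Nonstationary Fuzzy Neural Networks and the Cost of Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonstationary fuzzy neural network (NFNN) combines $T$ perturbed copies of one base of $n$ Gaussian rules. Its decentralized variant trains the copies toward common parameters and weights them with a meta-learner. We bound what any training method can obtain from this architecture. We consider unnormalized zero-order sub-networks, weighted averaging, and worst-case approximation to accuracy $\varepsilon$ of $s$-Hölder functions of $m\ge2$ inputs. If each sub-network has its own consequents and $T\ge\log(1/\varepsilon)$, the required number of rules has the exact order $\varepsilon^{-(m-1)/s}+\varepsilon^{-m/s}/T$. The lower bound does not restrict the size of any parameter. Suppose instead that the consequents are shared, and that they and the perturbation amplitude are polynomially bounded in $1/\varepsilon$. Then using fewer than $c\,\varepsilon^{-m/s}/\log(1/\varepsilon)$ rules requires order $\varepsilon^{-m/s}$ sub-networks and center displacements of order $\varepsilon^{-(m-1)/s}$. One construction attains both thresholds with the optimal order of rules. In particular, with a fixed amplitude and polynomially bounded consequents, consensus leaves at most a logarithmic saving over a single type-1 network.

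**Keywords:** nonstationary fuzzy neural network; rule complexity; consensus; lower bound; ridge function

**MSC:** 41A25; 41A46; 68T07

## 1. Introduction

Nonstationary fuzzy sets model the variability of an expert by letting a membership function move with time [1]. A nonstationary fuzzy neural network (NFNN) samples this motion at $T$ instants and combines the resulting type-1 sub-networks [2]. It evaluates $nT$ Gaussians while keeping only $n$ rule antecedents. Since a short rule base is the main source of interpretability, it is natural to ask how many rules the extra sub-networks can replace.

Zhang, Yu and Jia [3] proposed a decentralized NFNN (DNFNN) with two further components. A gradient-tracking scheme is designed to bring the parameters of all sub-networks to a common value, and a meta-learner assigns a weight to each sub-network. They report gains on benchmark data with 30 sub-networks and perturbation amplitude $0.3$. Their analysis concerns training. It leaves open how far the model could be improved by more sub-networks, a better meta-learner or a richer perturbation. We know of no earlier sharp bound on the number of rules that an NFNN needs for a smoothness class.

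The closest results belong to approximation theory. For $m$ inputs and smoothness $s$, ordinary Gaussian networks reach accuracy $\varepsilon$ with $O(\varepsilon^{-m/s})$ units [4,5]. Maiorov showed that ridge functions [6] and radial functions [7] with arbitrary profiles need order $\varepsilon^{-(m-1)/s}$ terms. Geuchen, Salanevich, Schavemaker and Voigtlaender [8] obtained the order $\varepsilon^{-(m-r)/s}$ for $r$-variate ridge functions, with the lower bound in $L^1$. These lower bounds do not cover an NFNN. Summed over time, one of its rules is a ridge function multiplied by a trainable $m$-variate Gaussian window, and the moments of such a product are transcendental in its parameters. Nor do they address a finite $T$ or the coupling between rules that consensus creates.

This paper makes the following contributions.

(i) With separate consequents and $T\ge\log(1/\varepsilon)$, the worst-case number of rules has order $\varepsilon^{-(m-1)/s}+\varepsilon^{-m/s}/T$. Additional sub-networks stop helping at $T\asymp\varepsilon^{-1/s}$. The upper bound holds for the perturbation parameters used in [3].

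(ii) Let the centers and widths be rational functions, of fixed degree, of $r<m$ arbitrary signals. Then order $\varepsilon^{-(m-r)/s}$ rules are necessary for every $T$, and sufficient for large $T$. For continuous profiles, this extends the ridge and radial lower bounds to a common larger class.

(iii) At consensus, with polynomially bounded consequents and amplitude, any saving beyond a logarithmic factor requires order $\varepsilon^{-m/s}$ sub-networks and displacements of order $\varepsilon^{-(m-1)/s}$. This holds for every choice of sub-network weights.

(iv) Both thresholds in (iii) are attained by a consensus network with $O(\varepsilon^{-(m-1)/s})$ rules.

Section 2 fixes the model. Sections 3 and 4 construct networks with separate and shared consequents, respectively. Section 5 proves the lower bounds, Section 6 compares the resulting rule counts, and Section 7 concludes.

## 2. Notations and Preliminaries

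Fix $m\ge2$ and $s>0$. Let $\Omega=[-1,1]^m$ and $\mathbf 1=(1,\dots,1)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $\Omega$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms.

Write $s=s_0+s_1$ with $s_0$ an integer and $0<s_1\le1$. The Hölder ball $\mathcal H^s$ consists of the functions on $\mathbb R^m$ whose derivatives up to order $s_0$ are bounded by 1, and whose derivatives of order $s_0$ are $s_1$-Hölder with constant 1.

Throughout, $k$ is a sufficiently large integer, which plays the role of $\varepsilon^{-1/s}$. The positive constants $c,C$ and the threshold for $k$ may depend on $m,s$ and on the fixed parameters $r,\Delta,b$ below. They never depend on $n$, $T$ or the target.

A rule with center $a\in\mathbb R^m$ and widths $\sigma\in(0,\infty)^m$ has firing strength
$$G(x;a,\sigma)=\prod_{l=1}^m\exp\big(-(x_l-a_l)^2/\sigma_l^2\big).$$
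An **NFNN** with $n$ rules and $T$ sub-networks has output
$$F(x)=\sum_{t=1}^Tg_t\sum_{i=1}^nv_{it}\,G(x;a_i+u_t\mathbf 1,\sigma_i),\qquad u_t=\alpha\sin(\theta(t-1)),\tag{1}$$
where $g_t\ge0$ and $\sum_tg_t=1$. All parameters may depend on the target unless stated otherwise. We use three further terms.

- The **swing** is $\rho=\max_t|u_t|\le|\alpha|$.
- The network is **$B$-bounded** if $|\alpha|\le B$ and all $|v_{it}|\le B$. Centers and widths remain unrestricted.
- It is a **consensus network** if $v_{it}=v_i$ for all $t$.

A consensus network is the model in Equations (2)–(5) of [3], combined by weighted averaging, once all sub-networks hold the same parameters. Since $(g_t)$ is arbitrary, every way of learning the averaging weights is covered.

We also consider a wider class. An **$r$-signal network of degree $\Delta$** has signal values $\xi_1,\dots,\xi_T\in\mathbb R^r$. Rule $i$ has polynomial maps $U_i:\mathbb R^r\to\mathbb R^{2m}$ and $V_i:\mathbb R^r\to\mathbb R$ of degree at most $\Delta$. The output is
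$$F(x)=\sum_{t=1}^T\sum_{i=1}^nv_{it}\,G(x;a_{it},\sigma_{it}),\qquad (a_{it},\sigma_{it})=\frac{U_i(\xi_t)}{V_i(\xi_t)},\tag{2}$$
where the denominators are nonzero and the widths are positive.

**Remark 1.** Every NFNN is a 1-signal network of degree 1, even if $(u_t)$ is replaced by an arbitrary sequence. One may also let each center and each width oscillate with its own amplitude and phase at a common frequency $\theta$. This gives a 1-signal network of degree 2, with $\xi_t=\tan((\theta t+\theta_0)/2)$ for a generic $\theta_0$.

Two classical results are used.

**Jackson's theorem** [9]. Every $f\in\mathcal H^s$ is uniformly within $Ck^{-s}$ on $\Omega$ of a polynomial of total degree less than $k$. If $f$ is $2\pi$-periodic in each variable, it is uniformly within $Ck^{-s}$ of a real trigonometric polynomial of degree at most $k$ in each variable.

**Warren's theorem** ([10], in the form given in [11]). If $N\ge p$, then $N$ real polynomials of degree at most $D\ge1$ in $p$ variables take at most $(8eDN/p)^p$ sign vectors in $\{-1,0,1\}^N$.

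## 3. Networks with Separate Consequents

The first construction works with a prescribed perturbation. It obtains polynomials as limits of divided differences, a device used for neural networks in [4].

**Theorem 1.** *Fix $\alpha,\theta,T$ such that $u_1,\dots,u_T$ are distinct. For every $f\in\mathcal H^s$, some NFNN with these parameters and $n=k^{m-1}\lceil k/T\rceil$ rules satisfies $\|f-F\|_\infty\le Ck^{-s}$.*

**Proof.** Put $o_j=j(2\rho+1)$ for $1\le j\le\lceil k/T\rceil$. The numbers $o_j+u_t$ are distinct, and there are at least $k$ of them. Take the centers
$$(z_1,\dots,z_{m-1},0)+o_j\mathbf 1,\qquad z_l\in\{0,\dots,k-1\}.$$
Let all widths equal $\sqrt{2/\delta}$ and let $g_t=1/T$. With $y=x_1+\dots+x_m$, the possible outputs form the span of the functions
$$e^{-\delta|x|^2/2}\;e^{\delta(o_j+u_t)y}\prod_{l<m}e^{\delta z_lx_l}.$$

A divided difference of order $\nu<k$ of $\lambda\mapsto e^{\delta\lambda y}$ equals $(\delta y)^\nu e^{\delta\lambda^*y}/\nu!$, where $\lambda^*$ lies between the nodes. After multiplication by $\nu!/\delta^\nu$, it tends to $y^\nu$ uniformly on $\Omega$ as $\delta\to0$. The same holds for each $x_l$ with $l<m$.

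Hence every polynomial of degree less than $k$ in each of $x_1,\dots,x_{m-1},y$ is a uniform limit of outputs. This includes all polynomials in $x$ of total degree less than $k$, and Jackson's theorem applies. □

Because $\pi$ is irrational, the values $\alpha=0.3$ and $\theta=0.1$ of [3] satisfy the hypothesis for every $T$.

The limit above does not control the consequents. To obtain bounded networks we use the Poisson summation scheme of Hangelbroek and Ron [5], with a suitable width. Put
$$\mathcal Z=k^{-1}\mathbb Z^m\cap[-2,2]^m,\qquad \sigma_*^2=\frac{(m+s)\log k}{k^2},\qquad \Gamma(x)=e^{-|x|^2/\sigma_*^2}.$$

**Lemma 1.** *For every $f\in\mathcal H^s$ there are real numbers $|\beta_z|\le k^{C}$ such that*
$$\Big\|f-\sum_{z\in\mathcal Z}\beta_z\Gamma(\cdot-z)\Big\|_\infty\le Ck^{-s}.\tag{3}$$

**Proof.** Multiply $f$ by a fixed smooth cutoff that equals 1 on $\Omega$ and is supported in $[-2,2]^m$, and extend the product $2\pi$-periodically. Jackson's theorem gives a real $P=\sum_\omega P_\omega e^{\mathrm i\omega\cdot x}$, with $\omega\in\{-k,\dots,k\}^m$, such that $\|f-P\|_\infty\le Ck^{-s}$ and $|P_\omega|\le C$. By Poisson summation,
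$$\sum_{z\in k^{-1}\mathbb Z^m}e^{\mathrm i\omega\cdot z}\,\Gamma(x-z)=(k\sigma_*\sqrt\pi)^m\sum_{j\in\mathbb Z^m}e^{-\sigma_*^2|\omega+2\pi kj|^2/4}\,e^{\mathrm i(\omega+2\pi kj)\cdot x}.$$
Define
$$\beta_z=(k\sigma_*\sqrt\pi)^{-m}\sum_\omega P_\omega\, e^{\sigma_*^2|\omega|^2/4}\,e^{\mathrm i\omega\cdot z}.$$
These numbers are real, and $|\beta_z|\le Ck^{m+m(m+s)/4}$.

In the sum of $\beta_z\Gamma(x-z)$ over the full lattice, the terms with $j=0$ give $P(x)$. For the other terms we have
$$|\omega+2\pi kj|^2-|\omega|^2\ge4\pi(\pi-1)k^2|j|^2\ge4k^2|j|^2,$$
so they contribute at most $Ck^m\sum_{j\ne0}k^{-(m+s)|j|^2}\le Ck^{-s}$. Lattice points outside $\mathcal Z$ are at distance at least 1 from $\Omega$. Deleting them costs at most $k^Ce^{-1/(2\sigma_*^2)}\le k^{-s}$. □

We record two facts for use with this lemma.

First, $\mathcal Z$ is a disjoint union of at most $m(4k+1)^{m-1}$ **diagonal strings** $\{z+(j/k)\mathbf 1:0\le j\le J\}$ with $J\le4k$. Indeed, each maximal string starts at a point with a coordinate equal to $-2$.

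Second, the sinusoid can imitate the **linear shifts** $(t-1)/k$. For $\alpha=k^b$ and $\theta=1/(k\alpha)$,
$$|u_t|\le\frac Tk,\qquad\Big|u_t-\frac{t-1}k\Big|\le T^3k^{-2b}.\tag{4}$$
The function $\Gamma$ is $k$-Lipschitz. Suppose that a network has widths $\sigma_*$, linear shifts, and $n,T,|v_{it}|\le k^C$. For $b=b(m,s)$ large enough, replacing its shifts by $u_t$ changes the output by at most $k^{-s}$ and gives a $k^b$-bounded NFNN.

**Theorem 2.** *There is $b=b(m,s)$ such that every $f\in\mathcal H^s$ is uniformly within $Ck^{-s}$ on $\Omega$ of each of the following:*

*(a) for any $T\le k$, a $k^b$-bounded NFNN with $T$ sub-networks, swing at most $T/k$, and $n\le Ck^m/T$;*

*(b) for any $T$ and $1\le r<m$, an $r$-signal network of degree 1 with $T$ sub-networks and $n\le Ck^m/\min\{T,k^r\}$.*

**Proof.** (a) Cut each diagonal string into at most $6k/T$ pieces of at most $T$ consecutive points. Center one rule at the first point of each piece, and use linear shifts with $g_t=1/T$. Set $v_{it}=T\beta_z$ if $z$ is the $t$th point of piece $i$, and $v_{it}=0$ if there is no such point. The output is the sum in (3). Now apply (4).

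(b) Let $J=\min\{\lfloor T^{1/r}\rfloor,k\}$. Let the signal run through $\{0,1/k,\dots,(J-1)/k\}^r$ and shift the first $r$ coordinates of every center. Unused sub-networks receive zero consequents. Then $(4k+1)^{m-r}\lceil(4k+1)/J\rceil^r\le Ck^m/J^r$ rules cover $\mathcal Z$ and reproduce the sum in (3). Finally, $J^r\ge2^{-r}\min\{T,k^r\}$. □

## 4. Consensus Networks with Weighted Sub-Networks

At consensus the coefficient matrix $(g_tv_i)$ has rank at most one, so the constructions above are unavailable. The target can still be stored in the weights $g_t$, provided that different rules cross the input domain at different times.

**Theorem 3.** *There is $b=b(m,s)$ such that for every $f\in\mathcal H^s$ some $k^b$-bounded consensus network satisfies*
$$\|f-F\|_\infty\le Ck^{-s},\qquad n\le Ck^{m-1},\qquad T\le Ck^m,\qquad\rho\le Ck^{m-1}.$$

**Proof.** Split the coefficients in (3) into positive and negative parts, and use each diagonal string once for each sign. The sum in (3) becomes
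$$\sum_{i=1}^n\chi_i\sum_{j=0}^{4k}\beta_{ij}\,\Gamma\Big(x-z_i-\frac jk\mathbf 1\Big),\tag{5}$$
where $n\le Ck^{m-1}$, $\chi_i=\pm1$, $z_i\in\mathcal Z$ and $\beta_{ij}\ge0$. Put $S=\sum_{i,j}\beta_{ij}\le k^C$. If $S=0$, the zero network suffices. Otherwise take $T=8kn$, widths $\sigma_*$, linear shifts, and
$$a_i=z_i-8(i-1)\mathbf 1,\qquad v_i=\chi_iS,\qquad g_{8k(i-1)+j+1}=\beta_{ij}/S\quad(0\le j\le4k).$$
All other weights are zero.

In the sub-network indexed by $(i',j)$, rule $i$ has center $z_i+(8(i'-i)+j/k)\mathbf 1$. The terms with $i'=i$ sum to (5). If $i'\ne i$, then $|8(i'-i)+j/k|\ge4$, so the center is at distance at least 1 from $\Omega$. These terms total at most $nSe^{-1/\sigma_*^2}\le k^{-s}$. Applying (4) completes the proof, with $\rho\le8n$. □

This network has very many sub-networks and moves its centers far outside the domain. Theorem 5 shows that both features are necessary under a polynomial bound.

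## 5. Lower Bound Analysis

We map each output to a vector of $N=k^m$ local averages. We then show that these vectors lie in, or near, a small family of low-dimensional subspaces.

### 5.1. Sign Vectors and Test Functions

The next lemma is a variant of Maiorov's counting argument [6], in which only the nonlinear parameters cost a logarithmic factor. We include a proof.

**Lemma 2.** *Let $B_1,\dots,B_M$ be $N\times q$ matrices whose entries are polynomials of degree at most $D$ in $w\in\mathbb R^p$, where $p,q,D\ge1$. Suppose that*
$$q\le N/200,\qquad\log M+p\log(DN^2)\le N/16.\tag{6}$$
*Let $\mathcal Y$ be the union of the column spaces of $B_1(w),\dots,B_M(w)$ over all $w$. Then there is $\chi\in\{-1,1\}^N$ such that every $y\in\mathcal Y$ has $\chi_jy_j\le0$ for at least $N/4$ indices $j$.*

**Proof.** Choose one of the matrices $B$, a row set $I$ and a column set $J$ with $1\le|I|=|J|\le q$, and signs $\chi'\in\{-1,1\}^I$. There are at most $M(4eN/q)^q$ choices. For each choice form
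$$Y(w)=\det(B_{I,J})\;B_{\cdot,J}\operatorname{adj}(B_{I,J})\,\chi'.$$
Its entries have degree at most $2qD$. By Warren's theorem it takes at most $(16eqDN/p)^p\le(DN^2)^p$ sign vectors. The logarithm of the total number of sign vectors is therefore at most
$$\frac N{200}\log(800e)+\frac N{16}<\frac N8.$$
By Hoeffding's inequality, a uniformly random $\chi$ agrees with a given sign vector in more than $3N/4$ places with probability at most $e^{-N/8}$. Fix $\chi$ for which this happens for none of the listed vectors.

Suppose that some $y=B(w)v$ has $\chi_jy_j>0$ on a set $E$ with $|E|>3N/4$. Let $J$ index a basis of the columns of $B_{E,\cdot}(w)$. The polyhedron
$$\{v\in\mathbb R^J:\ \chi_j(B_{\cdot,J}(w)v)_j\ge1\text{ for all }j\in E\}$$
is nonempty and contains no line. It therefore has a vertex $v^*=B_{I,J}(w)^{-1}\chi_I$, with $I\subset E$ and $|I|=|J|$. For the choice $(B,I,J,\chi_I)$, the vector $Y(w)$ is a positive multiple of $B_{\cdot,J}(w)v^*$. Its signs agree with $\chi$ on $E$, a contradiction. □

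Partition $[-1/2,1/2]$ into intervals $I_1,\dots,I_k$ of length $1/k$. A **test system** consists of nonnegative functions $\varphi_1,\dots,\varphi_k$ that vanish outside $[-1,1]$ and satisfy
$$\sum_j\varphi_j\le1,\qquad\varphi_j\ge1-\frac1{16m}\ \text{ on the middle half of }I_j.$$
For $j\in\{1,\dots,k\}^m$ put
$$\psi_j(x)=\prod_l\varphi_{j_l}(x_l),\qquad(\Lambda F)_j=\int_\Omega\psi_jF.$$
Then $\Lambda F\in\mathbb R^N$ and $|\Lambda F|_1\le\|F\|_1$.

**Lemma 3.** *There is $c_0=c_0(m,s)>0$ with the following property. For every test system and every $\mathcal Y$ as in Lemma 2 with $N=k^m$, some $f\in\mathcal H^s$ satisfies*
$$\|f-F\|_1\ge c_0k^{-s}-\inf_{y\in\mathcal Y}|\Lambda F-y|_1\qquad\text{for all }F\in L^1(\Omega).$$

**Proof.** Let $\eta\ge0$ be a nonzero smooth function supported in $[-1/4,1/4]^m$. Let $x^j$ be the center of $\prod_lI_{j_l}$. With $\chi$ from Lemma 2, put
$$\eta_j(x)=k^{-s}\eta(k(x-x^j)),\qquad f=\sum_j\chi_j\eta_j.$$
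The supports are disjoint, so the derivatives of $f$ of order $\nu\le s_0+1$ are $O(k^{\nu-s})$. After scaling $\eta$ by a constant depending only on $m$ and $s$, we have $f\in\mathcal H^s$.

Let $\kappa=\int\eta_j=k^{-s-m}\int\eta$. On the support of $\eta_j$ we have $\psi_j\ge15/16$. Thus the $j$th entry of $\Lambda\eta_j$ lies in $[15\kappa/16,\kappa]$, and its other entries are nonnegative with sum at most $\kappa/16$. It follows that $|\Lambda f-\kappa\chi|_1\le\kappa N/8$.

Lemma 2 gives $|\kappa\chi-y|_1\ge\kappa N/4$ for $y\in\mathcal Y$. Hence $|\Lambda f-y|_1\ge\kappa N/8$, and the claim follows with $c_0=\frac18\int\eta$. □

**Lemma 4.** *Let $K=256mk$.*

*(a) There is a test system whose functions are polynomials of degree less than $K$ on $[-1,1]$.*

*(b) There is a test system in $C^{k-1}(\mathbb R)$ with $|\varphi_j^{(\nu)}|\le(2K)^\nu$ for $0\le\nu<k$.*

**Proof.** The Fejér kernel
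$$\mathcal F(y)=\frac{\sin^2(Ky/2)}{2\pi K\sin^2(y/2)}$$
is an even, nonnegative trigonometric polynomial of degree $K-1$. On $[-\pi,\pi]$ it has integral 1 and is at most $\pi/(2Ky^2)$. Its mass on $1/(4k)\le|y|\le\pi$ is therefore at most $4\pi k/K<1/(16m)$.

(a) Define $\varphi_j(\cos\vartheta)=\int_{-\pi}^\pi 1_{I_j}(\cos(\vartheta-y))\mathcal F(y)\,dy$. The right side is an even trigonometric polynomial of degree less than $K$, hence a polynomial in $\cos\vartheta$ of degree less than $K$. The test system conditions follow from the mass bound, because the cosine is 1-Lipschitz.

(b) Let $\zeta$ be the convolution of $1_{[-3/4,3/4]}$ with $k$ copies of the uniform density on $[-1/(4k),1/(4k)]$. This standard cutoff lies in $C^{k-1}$, equals 1 on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. It satisfies $|\zeta^{(\nu)}|\le(4k)^\nu$ for $\nu<k$. Put
$$\varphi_j(x)=\zeta(x)\int_{-\pi}^\pi1_{I_j+2\pi\mathbb Z}(x-y)\mathcal F(y)\,dy.$$
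The mass bound shows that this is a test system. By Bernstein's inequality, the $\nu$th derivative of the integral is at most $K^\nu$. Leibniz's rule gives the bound $(K+4k)^\nu\le(2K)^\nu$. □

### 5.2. Networks with Unrestricted Parameters

The averages of a Gaussian rule are transcendental in its parameters. The key observation is that all transcendental quantities can be collected into $3^m$ scalar coefficients, however large $k$ is.

**Lemma 5.** *For the test system of Lemma 4(a), there are $3^m$ polynomial maps $W_\tau:\mathbb R^{2m}\to\mathbb R^N$ of degree at most $mK$ such that, for all $a$ and $\sigma$,*
$$\Lambda G(\cdot\,;a,\sigma)\in\operatorname{span}_\tau W_\tau(a,\sigma).$$

**Proof.** In one variable let $A(x)=e^{-(x-a)^2/\sigma^2}$ and $\mu_\nu=\int_{-1}^1x^\nu A(x)\,dx$. Since $xA=aA-\frac{\sigma^2}2A'$, integration by parts gives the classical recursion
$$\mu_{\nu+1}=a\mu_\nu+\frac{\sigma^2}2\big(\nu\mu_{\nu-1}-A(1)+(-1)^\nu A(-1)\big),$$
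where the term $\nu\mu_{\nu-1}$ is absent for $\nu=0$. By induction, $\mu_\nu$ is a combination of $\mu_0$, $A(1)$ and $A(-1)$ whose coefficients are polynomials in $(a,\sigma)$ of degree at most $\nu+1$. Therefore
$$\int_{-1}^1\varphi_jA=P_{j,0}(a,\sigma)\,\mu_0+P_{j,1}(a,\sigma)\,A(1)+P_{j,2}(a,\sigma)\,A(-1),$$
with polynomials of degree at most $K$. The three scalars do not depend on $j$. Multiplying over the $m$ coordinates proves the claim with
$$(W_\tau)_j=\prod_lP_{j_l,\tau_l}(a_l,\sigma_l),\qquad\tau\in\{0,1,2\}^m.\qquad\square$$

**Theorem 4.** *Let $1\le r<m$ and $\Delta\ge1$. There is $c>0$ such that, for every large $k$, some $f\in\mathcal H^s$ has the following property. Every $r$-signal network of degree $\Delta$ with $\|f-F\|_1\le ck^{-s}$ satisfies*
$$n\ge\frac{c\,k^m}{\min\{T,k^r\}+\log k}.$$
*In particular, this holds with $r=1$ for every NFNN.*

**Proof.** Use the test system of Lemma 4(a). Let $w_i$ list the coefficients of $U_i$ and $V_i$. Their number $p_0$ depends only on $m,r,\Delta$. Clear denominators by setting
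$$X_\tau(w_i,\xi)=V_i(\xi)^{mK}\,W_\tau\big(U_i(\xi)/V_i(\xi)\big).$$
This is a polynomial map of degree at most $mK$ in $w_i$ and at most $\Delta mK$ in $\xi$. By Lemma 5,
$$\Lambda F\in\operatorname{span}\{X_\tau(w_i,\xi_t):\tau,i,t\}.\tag{7}$$
Expand $X_\tau(w_i,\xi)=\sum_\nu\xi^\nu X_{\tau,\nu}(w_i)$ in monomials of $\xi$. This gives a second inclusion, which does not involve $T$:
$$\Lambda F\in\operatorname{span}\{X_{\tau,\nu}(w_i):\tau,\nu,i\}.\tag{8}$$

Both spaces are column spaces of polynomial matrices of degree at most $D=(\Delta+1)mK$. The matrix for (7) has $3^mnT$ columns and $p_0n+rT$ variables. The matrix for (8) has at most $3^m(\Delta mK+1)^rn\le Ck^rn$ columns and $p_0n$ variables.

For $1\le T\le k^r$ put $n_T=\lfloor ck^m/(T+\log k)\rfloor$. Take the matrix for (7) with $n=n_T$ for each such $T$, and the matrix for (8) with $n=n_{k^r}$. Pad them with zero columns and unused variables to a common size. Then
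$$M=k^r+1,\qquad q\le CcN,\qquad p\le\frac{CcN}{\log k}+rk^r,\qquad\log(DN^2)\le C\log k,$$
where $C$ is independent of $c$. Since $r<m$, we have $k^r\log k=o(N)$. Thus (6) holds for a small $c<c_0$ and all large $k$.

Every network that violates the asserted bound on $n$ has $\Lambda F\in\mathcal Y$. For the target given by Lemma 3, its error is at least $c_0k^{-s}>ck^{-s}$. □

**Remark 2.** Take centers $A_i\xi$ with $A_i\in\mathbb R^{m\times r}$, a common width $\sigma$, and $\xi_t=\sigma^2y_t/2$. As $\sigma\to\infty$, the rescaled firing strengths tend to $\exp(y_t\cdot A_i^\top x)$ uniformly on $\Omega$. By the Stone–Weierstrass theorem, every sum of $n$ continuous $r$-variate ridge functions is then a limit of $n$-rule networks (2). Fixed centers with all widths equal to a scalar signal likewise give all sums of $n$ continuous radial functions. Theorem 4 therefore recovers the lower-bound orders of [6–8] for continuous profiles on the cube.

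### 5.3. Consensus Networks

**Theorem 5.** *For every $b\ge1$ there is $c>0$ such that, for every large $k$, some $f\in\mathcal H^s$ has the following property. Every $k^b$-bounded consensus network with $\|f-F\|_1\le ck^{-s}$ and $n\le ck^m/\log k$ satisfies both*
$$T>ck^m\qquad\text{and}\qquad\rho>ck^{m-1}.$$

**Proof.** The constants $C$ below are independent of $c\in(0,1)$. By adding zero rules, assume $n=\lfloor ck^m/\log k\rfloor$. The output has the form
$$F=\sum_tg_t\,\Phi(\cdot-u_t\mathbf 1),\qquad\Phi=\sum_iv_iG(\cdot\,;a_i,\sigma_i),\qquad|\Phi|\le k^{b+m}.$$
Use the test system of Lemma 4(b), and define the curve $\gamma_\Phi(u)=\Lambda(\Phi(\cdot-u\mathbf 1))$. Then $\Lambda F=\sum_tg_t\gamma_\Phi(u_t)$.

The $j$th entry of $\gamma_\Phi(u)$ is $\int_{\mathbb R^m}\Phi(x)\psi_j(x+u\mathbf 1)\,dx$. Differentiating the test function gives
$$|\gamma_\Phi^{(\nu)}(u)|_1\le H(2mK)^\nu\quad(0\le\nu<k),\qquad H=2^mk^{b+2m}.\tag{9}$$
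This estimate uses only the bound on $|\Phi|$. Put $\delta=k^{-s-1}$ and $R=1+k^b$.

*Step 1: discretizing the rule base.* Write a membership function as $\exp(-(dx-d')^2)$ with $d>0$, and let $0<\lambda<1$. If $d>2/\lambda$, its $L^1(\mathbb R)$ norm is less than $\lambda$. If $d\le2/\lambda$ and $|d'|>4R/\lambda$, its $L^1[-R,R]$ norm is at most $2Re^{-4R^2/\lambda^2}<\lambda$. In both cases replace it by zero.

In the remaining rectangle, round $(d,d')$ to a grid of mesh $\lambda/(4R^2)$. Since $e^{-y^2}$ is 1-Lipschitz, this costs at most $\lambda$ in $L^1[-R,R]$. Also round each $v_i$ toward zero to a multiple of $\lambda$.

All membership values lie in $[0,1]$. The resulting function $\Phi'$ therefore satisfies $|\Phi'|\le k^{b+m}$ and
$$\|\Phi-\Phi'\|_{L^1([-R,R]^m)}\le n\big(mk^b(2R)^{m-1}+(2R)^m\big)\lambda.$$
This is at most $\delta$ when $\lambda$ is a suitable negative power of $k$. There are then at most $k^{Cn}$ possible functions $\Phi'$, each satisfies (9), and
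$$\Big|\Lambda F-\sum_tg_t\gamma_{\Phi'}(u_t)\Big|_1\le\delta.\tag{10}$$

*Step 2: few sub-networks.* Suppose that $T\le T_0=\lfloor ck^m\rfloor$. We may assume $\theta\in[0,2\pi]$. Round $(\alpha,\theta)$ to a grid of $k^C$ points in $[-k^b,k^b]\times[0,2\pi]$, fine enough that the resulting shifts satisfy $|u_t-u_t'|\le\delta/(2mKH)$ for $t\le T_0$. By (9) and (10), $\Lambda F$ is within $2\delta$ of
$$\operatorname{span}\{\gamma_{\Phi'}(u_t'):t\le T_0\}.$$
There are at most $k^{Cn}$ such spaces, each of dimension at most $cN$.

*Step 3: small swing.* Suppose that $\rho\le\rho_0=ck^{m-1}$, with $T$ arbitrary. Put
$$Q=\lceil\log_2(H/\delta)\rceil=O(\log k),\qquad h=\frac Q{4emK}.$$
Cover $[-\rho_0,\rho_0]$ by $\lceil\rho_0/h\rceil$ fixed intervals of half-length $h$. On each interval, expand $\gamma_{\Phi'}$ about the midpoint to degree $Q-1$. Since $Q<k$, estimate (9) bounds the remainder by
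$$\frac{H(2mKh)^Q}{Q!}\le H\Big(\frac{2emKh}Q\Big)^Q=H2^{-Q}\le\delta.$$
The weights $g_t$ are nonnegative and sum to 1. By (10), $\Lambda F$ is therefore within $2\delta$ of the span of all the Taylor coefficients. This space depends only on $\Phi'$, and its dimension is at most
$$Q\lceil\rho_0/h\rceil\le4emK\rho_0+Q\le CcN.$$

*Step 4: counting.* Regard the spaces from Steps 2 and 3 as column spaces of constant matrices, with $p=D=1$. We have $q\le CcN$ and $\log M\le Cn\log k\le CcN$. Hence (6) holds for a small $c<c_0/2$ and all large $k$. For the target given by Lemma 3, every network covered by Step 2 or Step 3 has error at least $c_0k^{-s}-2\delta>ck^{-s}$. □

## 6. Comparison of Rule Counts

The **rule complexity** of a class of networks is the least $n$ such that every $f\in\mathcal H^s$ is within $\varepsilon$ of an $n$-rule member of the class. Our upper bounds are uniform and our lower bounds hold in $L^1$. The following orders therefore hold in every $L^p(\Omega)$, $1\le p\le\infty$.

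**Corollary 1.** *For all small $\varepsilon$ and all $T\ge1$, the rule complexity $n(\varepsilon,T)$ of NFNNs with $T$ sub-networks satisfies*
$$c\Big(\varepsilon^{-(m-1)/s}+\frac{\varepsilon^{-m/s}}{T+\log(1/\varepsilon)}\Big)\le n(\varepsilon,T)\le C\Big(\varepsilon^{-(m-1)/s}+\frac{\varepsilon^{-m/s}}T\Big).$$
*This holds whether $(\alpha,\theta)$ is tuned to the target or fixed at $(0.3,\,0.1)$.*

**Proof.** Apply Theorem 1, and Theorem 4 with $r=\Delta=1$, each with $k$ the integer part of a suitable multiple of $\varepsilon^{-1/s}$. For the lower bound, note that $\min\{T,k\}+\log k$ is at most both $2k$ and $T+\log k$. □

The same choice of $k$ gives Table 1. There, "bounded" means $\varepsilon^{-b}$-bounded for any fixed, sufficiently large $b$.

**Table 1.** Rule complexity up to constant factors, with $k=\varepsilon^{-1/s}$.

| Network class | Lower bound | Upper bound | Source |
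|---|---|---|---|
| One type-1 network ($T=1$) | $k^m/\log k$ | $k^m$ | Corollary 1 |
| Separate consequents, $\log k\le T\le k$ | $k^m/T$ | $k^m/T$ | Corollary 1 |
| Separate consequents, $T\ge k$ | $k^{m-1}$ | $k^{m-1}$ | Corollary 1 |
| $r<m$ signals of fixed degree, $T\ge k^r$ | $k^{m-r}$ | $k^{m-r}$ | Theorems 2, 4 |
| Bounded, separate consequents, $\rho\le0.3$, $T$ free | $k^{m-1}$ | $k^{m-1}$ | Theorems 2, 4 |
| Bounded, consensus, $\rho\le0.3$, $T$ free | $k^m/\log k$ | $k^m$ | Lemma 1, Theorem 5 |
| Bounded, consensus, $\rho$ and $T$ free | $k^{m-1}$ | $k^{m-1}$ | Theorems 3, 4 |

The fifth and sixth rows impose the same bounds on the parameters and the swing. They differ only in whether the consequents are shared. In this setting, consensus multiplies the number of rules by a factor between $ck/\log k$ and $Ck$.

## 7. Conclusions and Discussion

With separate consequents, a nonstationary perturbation removes exactly one input dimension from the exponent of the rule complexity. More sub-networks, other averaging weights, and individual amplitudes or phases cannot remove a second one. With a fixed amplitude and polynomially bounded consequents, the consensus sought by the DNFNN gives up this gain, apart from at most a logarithmic factor. Recovering it at consensus under polynomial bounds takes the number of sub-networks and the swing found in Theorems 3 and 5. This suggests enforcing consensus on the antecedents only and keeping the consequents local.

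These are worst-case, asymptotic statements about representation, with constants that depend on $m$. They do not conflict with the empirical gains in [3], and they do not assert that a training algorithm or a particular meta-learner finds the networks constructed here. The saving is in rules, since each construction still stores order $\varepsilon^{-m/s}$ numbers. Voting and normalized sub-networks are outside the model. It remains open whether the logarithmic gaps in Table 1 can be closed, and whether Theorem 5 holds without the polynomial bounds.
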